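# On Long Memory Logistic Time Series Models with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a logistic autoregression of infinite order with coefficients $\beta j^{-\alpha}$ has a unique stationary solution for every stationary ergodic exogenous covariate process. If $\alpha\ge 3/2$, it does for all $\beta$. If $1<\alpha<3/2$, there is a finite critical value $\beta_c>0$: uniqueness holds for all $\beta<\beta_c$, however negative, and fails for some covariate process when $\beta>\beta_c$. For large $\beta$, a single mixing covariate process with all moments finite supports two ergodic solutions, with success probabilities close to $0$ and close to $1$. The proofs use a two-stage coupling, a maximum principle and a multiscale construction of the covariates.

## 1 Introduction

This article asks whether the covariates in a regression model for binary time series always determine the law of the response. We consider

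$$\mathbb P(Y_t=1\mid Y_{t-1},Y_{t-2},\ldots;Z)=F(\lambda_t),\qquad \lambda_t=Z_t+\sum_{j\ge1}a_jY_{t-j},\tag{1}$$

where $Y_t\in\{0,1\}$, $F(x)=e^x/(1+e^x)$ and $\sum|a_j|<\infty$. The real process $Z=(Z_t)_{t\in\mathbb Z}$ collects the intercept and the contribution of strictly exogenous covariates.

Fokianos and Truquet (2019) proved that a model of finite order has a unique ergodic solution for every mixing covariate process, whatever the size of the coefficients. They treated infinite order without covariates when $\sum j|a_j|<\infty$, and left the combination open. Truquet (2020) included covariates under the same summability condition. Doukhan, Neumann and Truquet (2023) treated latent recursions that contract on average. For power law coefficients $a_j=\beta j^{-\alpha}$ of arbitrary size, this theory covers $\alpha>2$.

Without covariates, (1) is a chain with complete connections. The criterion of Johansson and Öberg (2003) gives uniqueness for $\alpha>3/2$. That of Berger et al. (2023) covers $\alpha=3/2$ when $|\beta|$ is small, and Dobrushin's condition covers small $|\beta|$ for every $\alpha$ (Fernández and Maillard, 2005). Non-uniqueness was found by Bramson and Kalikow (1993), by Berger, Hoffman and Sidoravicius (2018) and, for a logistic kernel, by Hulse (2006); see also Gallesco, Gallo and Takahashi (2018). In those examples the kernel is designed to produce several solutions.

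Here the link and the coefficients are the standard ones, and only the covariates vary. We show that the finite order theorem extends to all $\beta$ if and only if $\alpha\ge3/2$. Below this exponent the sign of the feedback matters. Monotone negative feedback always gives uniqueness, whereas strong positive feedback does not. To our knowledge, uniqueness for all $\beta$ at $\alpha=3/2$, and for negative feedback at $\alpha<3/2$, is new even without covariates.

Several ideas are borrowed. Coupling on blocks of growing length is due to Johansson, Öberg and Pollicott (2012), and Berger et al. (2023) play long blocks against the ergodic theorem. Our construction makes (1) imitate the linear model of Hammond and Sheffield (2013), which has the same critical exponent. Linearizing a threshold by a random offset is the classical device of dithering (Gray and Stockham, 1993). Error correction across scales is in the spirit of Gács (2001).

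Section 2 states the main result. Section 3 proves two general uniqueness theorems. Section 4 constructs covariates that support two solutions. Section 5 completes the proof and shows that the success probability can jump as a function of the intercept.

## 2 Infinite order logistic models with covariates

### 2.1 The main result

Let $Z$ be stationary and ergodic. A *solution* is a law of a jointly stationary process $(Y_t,Z_t)_{t\in\mathbb Z}$ satisfying (1). We study the following property of the coefficients.

**(U)** For every stationary ergodic $Z$, there is exactly one solution.

No moment condition is placed on $Z$. Our power laws are the following.

**Assumption (P).** $a_j=\beta a(j)$, where $\beta\in\mathbb R$, the function $a:[1,\infty)\to(0,\infty)$ is the Laplace transform of a positive measure on $(0,\infty)$, and $x^\alpha a(x)\to1$ for some $\alpha>1$.

Examples are $a(x)=x^{-\alpha}$ and, for $0<d<1$, the fractional differencing weights $a(x)=\Gamma(x-d)/\Gamma(x+1)$, which have $\alpha=1+d$.

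**Theorem 1.** *Assume* (P).

1. *If $\alpha\ge3/2$, then* (U) *holds for every $\beta\in\mathbb R$.*
2. *If $1<\alpha<3/2$, there is $\beta_c\in(0,\infty)$ such that* (U) *holds for every $\beta<\beta_c$ and fails for every $\beta>\beta_c$.*

*Whenever the solution is unique, it is ergodic.*

### 2.2 Some results about solutions

Throughout, $(\xi_t)$ is an i.i.d. sequence with distribution function $F$, independent of $Z$.

**Proposition 1.**

1. *Solutions exist, and almost all ergodic components of a solution are solutions.*
2. *Any two solutions can be realized in a stationary process $(Y,Y',Z,\xi)$ such that $Y_t=\mathbf 1\{\lambda_t>\xi_t\}$, $Y'_t=\mathbf 1\{\lambda'_t>\xi_t\}$, and $\xi_t$ is independent of $\big(Z,(Y_u,Y'_u)_{u<t}\big)$.*
3. *If all $a_j\ge0$, there are solutions $Y^-\le Y^+$, shift-equivariant functions of $(Z,\xi)$, between which all such realizations lie. The solution is unique if and only if $\mathbb EY_0^-=\mathbb EY_0^+$.*

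*Proof.* 1. Among stationary laws with the given law of $Z$, solutions are characterized by the identities $\mathbb E[\varphi\,(Y_0-F(\lambda_0))]=0$. Here $\varphi$ runs through a countable family of bounded continuous functions of $Z$ and $(Y_t)_{t<0}$.

Run (1) from a fixed past and average the shifted laws. Any weak limit point satisfies the identities, since $\lambda_0$ is continuous. Under a solution, the shifts of $\varphi\,(Y_0-F(\lambda_0))$ are bounded martingale differences. Their time averages therefore vanish almost surely, and the identities pass to ergodic components.

2. For each solution, sample $\xi_t$ from $F$ conditioned on $Y_t=\mathbf 1\{\lambda_t>\xi_t\}$. Then $(\xi_u)_{u\ge t}$ is independent of $\big(Z,(Y_u,\xi_u)_{u<t}\big)$. Hence the conditional law of $(Y_u)_{u<t}$ given $(Z,\xi)$ does not involve $(\xi_u)_{u\ge t}$. As in the Yamada–Watanabe argument, take $Y$ and $Y'$ conditionally independent given $(Z,\xi)$.

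3. Start the recursion at time $-r$ from a past consisting of ones. The result decreases with $r$, and its limit $Y^+$ solves the recursion because ties have probability zero. A past of zeros gives $Y^-$. The rest follows from monotonicity. ∎

In the realization of part 2, $\mathbb P(Y_0\ne Y_0')\le\frac14\sum|a_j|\,\mathbb P(Y_0\ne Y_0')$. Thus (U) holds under Dobrushin's condition $\sum|a_j|<4$.

## 3 Models with a unique solution

### 3.1 A general result at the critical exponent

**Theorem 2.** *If $v_n:=\sum_{j\ge n}|a_j-a_{j+1}|=O(n^{-3/2})$, then* (U) *holds.*

The constant in the hypothesis is unrestricted. The proof uses the following counting lemma twice.

Consider successive *attempts*, each with checkpoints $n_k=n_0K^k$ time units after its start, for $k\ge0$. An attempt ends at the first checkpoint it fails. Conditionally on the history at its start, suppose that it passes checkpoint $0$ with probability at least $p_*>0$. Suppose also that, having passed a checkpoint, it passes the next with probability at least $3/(2K)$.

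**Lemma 1.** *For large $k$, the expected time spent in attempts until one passes checkpoint $k$ is at most $3Kn_k$.*

*Proof.* Let $p_j$ be the conditional probability that a given attempt passes checkpoint $j$. Then $p_j\le(2K/3)^{k-j}p_k$ for $j\le k$. Its expected duration, truncated at $n_k$, is at most
$$n_0+\sum_{j<k}p_jn_{j+1}\le p_kn_k\big(p_*^{-1}(2/3)^k+2K\big).$$
Sum over the attempts up to the first success. The expected sum of their values $p_k$ is at most one. ∎

*Proof of Theorem 2.* Consider two runs of (1) on a time interval, with the same covariates and different pasts. If the pasts change the log-odds by amounts $h_t$, the chain rule gives
$$\text{relative entropy of the two runs}\ \le\ \tfrac18\sum_t h_t^2.\tag{2}$$
If the pasts differ only at lags at least $u$ from time $t$, then $|h_t|\le Cu^{-1/2}$, because $|a_j|\le v_j$.

Let $\mu$ be an ergodic solution and $\mu_z$ its conditional law given $Z=z$. Write $I_n=(n/2,n]$, and let $\mu_z^n$ be the law of $Y_{I_n}$ under $\mu_z$.

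*Step 1: an ergodic solution forgets its own past.* We claim that, for almost every $z$,
$$\mathbb E_{\mu_z}\,d_{TV}\big(\mu_z(Y_{I_{4n}}\in\cdot\mid Y_{\le n}),\ \mu_z^{4n}\big)\longrightarrow0.\tag{3}$$

Fix small $\eta,\varepsilon>0$. By the ergodic theorem we can choose $B$ such that the condition
$$\Big|\sum_{i=0}^{j-1}(Y_{t-i}-\mathbb E_\mu Y_0)\Big|\le\varepsilon j+B\quad\text{for all }j\ge1$$
has probability at least $0.9$. Call $t$ *admissible* for two paths if both satisfy it. Summation by parts shows that their pasts up to such a time $t$ change the log-odds at $t+u$ by at most
$$2\varepsilon\sum_{j\ge u}v_j+2Bv_u\le C\varepsilon u^{-1/2},\qquad u\ge n_0=n_0(\varepsilon,B).$$

Construct $Y,Y'$ with law $\mu_z$, independent up to time $n$, as follows. After time $n$, run them independently until an admissible time $t$. Then couple them maximally on the successive blocks ending at $t+n_02^k$, $k\ge0$, for as long as they agree. After a block with a disagreement, wait for an admissible time and start again.

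The first block succeeds with probability bounded below, since likelihood ratios on it are bounded. By (2) and Pinsker's inequality, each later block fails with probability at most $C\varepsilon$. Thus Lemma 1 applies with $K=2$.

Each marginal is $\mu_z$. By the ergodic theorem, with probability tending to one at most $n/4$ times in $(n,2n]$ are inadmissible. Apply Lemma 1 to a checkpoint in $[\eta n,2\eta n]$, and use Markov's inequality. With probability at least $1-C\eta-o(1)$, an attempt passes that checkpoint before time $2n$. It then survives beyond time $4n$, except with probability $C\varepsilon\log(1/\eta)$.

Since $Y'$ is independent of $Y_{\le n}$, the probability of a disagreement on $I_{4n}$ bounds the left side of (3). Letting $\varepsilon\to0$ and then $\eta\to0$ proves the claim.

*Step 2: extending a typical stretch.* We show that there is $c>0$, depending only on $(a_j)$, with the following property. Fix a power of two $K\ge8$. For almost every $z$ and all large $n$, take any random past up to time $n$ whose restriction to $I_n$ has law at most $2\mu_z^n$, and continue it by (1). Call the resulting law $P$. Then
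$$P(Y_{I_{Kn}}\in\cdot)\ge c\,\pi\quad\text{for a measure }\pi\le\mu_z^{Kn}\text{ of mass at least }2/3.\tag{4}$$

To see this, replace the past up to time $n/2$ by a sample from $\mu_z$ given $Y_{I_n}$, and continue by (1). This gives a law $P'\le2\mu_z$. By (2) and convexity, the relative entropy of $P$ with respect to $P'$ on $J=(n/2,Kn/4]$ is at most $C\log K$. Events depending on $Y_J$ whose $\mu_z$-probability tends to zero therefore have $P$-probability tending to zero, uniformly in $P$.

Let $P^x$ and $\mu^x$ be the laws of $Y_{I_{Kn}}$ given $Y_J=x$, under $P$ and $\mu_z$. By (3) and the last paragraph, $d_{TV}(\mu^x,\mu_z^{Kn})\le1/8$ with $P$-probability tending to one.

Both $P^x$ and $\mu^x$ come from mixtures of runs on $(Kn/4,Kn]$ whose pasts agree on $J$. By (2), the relative entropy of $\mu^x$ with respect to $P^x$ is bounded by a constant *independent of $K$*. Hence $\mu^x\{P^x\ge c\mu^x\}\ge7/8$ for a fixed $c>0$. When $d_{TV}(\mu^x,\mu_z^{Kn})\le1/8$, the measure $\min(P^x/c,\mu^x,\mu_z^{Kn})$ has mass at least $3/4$. Averaging over $x$ gives (4).

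*Step 3: uniqueness.* Suppose that $\nu\ne\mu$ is another ergodic solution. Choose a bounded function $\varphi$ of $Z$ and finitely many $Y_t$ with $\mu(\varphi)=0$ and $\nu(\varphi)=1$. Call a string *typical* if the average of the shifts of $\varphi$ along it is below $1/2$. For almost every $z$, the $\mu_z^n$-probability of typical strings tends to one.

Fix $K\ge3/c$. Restrict $\pi$ in (4) to typical strings and normalize it. For large $n$ this gives a probability $\pi'\le2\mu_z^{Kn}$ such that $P(Y_{I_{Kn}}\in\cdot)\ge(c/2)\pi'$. With auxiliary randomness, we can declare success at time $Kn$, with probability $c/2$, so that $Y_{I_{Kn}}$ has law $\pi'$ given success. The step can then be repeated.

It can also be initialized at a large fixed $n_0$. Indeed, given any past up to time $0$, the law of $Y_{I_{n_0}}$ dominates a fixed positive multiple of $\mu_z^{n_0}$.

Choose $n_0$ so that this defines an attempt for a set of $z$ of probability at least $0.9$. Run $Y$ under $\nu_z$, and launch successive attempts at times when the shifted $z$ lies in this set. Such times have density at least $0.9$.

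By Lemma 1, for small $\eta$ and all large $n$, with probability at least $1/2$ the interval $[0,n]$ contains a typical string of length at least $\eta n$. This contradicts the ergodic theorem for $\nu$. There is thus only one ergodic solution, and Proposition 1 completes the proof. ∎

### 3.2 Models with negative feedback

**Theorem 3.** *If $b_j=-a_j$ is nonnegative, nonincreasing and summable, then* (U) *holds.*

*Proof.* Realize two solutions as in Proposition 1. Define $\Delta_0=0$ and $\Delta_t-\Delta_{t-1}=Y_t-Y'_t$. With $c_j=b_j-b_{j+1}\ge0$, we have $\sum jc_j<\infty$ and
$$\lambda_t-\lambda'_t=\sum_{j\ge1}c_j(\Delta_{t-1-j}-\Delta_{t-1}).\tag{5}$$
Let $\rho(n)=\mathbb E(\max_{[0,n]}\Delta-\min_{[0,n]}\Delta)$. This function is nondecreasing and subadditive.

A new maximum at time $t$ requires $\Delta_{t-1}=\max_{[0,t-1]}\Delta$, and then has conditional probability at most $(\lambda_t-\lambda'_t)^+/4$. In that situation the terms $j<t$ of (5) are nonpositive. Treating minima in the same way gives $\rho(t)-\rho(t-1)\le\frac12\sum_{j\ge t}c_j\rho(j)$. Hence
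$$\rho(n)\le\tfrac12\sum_jc_j\min(j,n)\rho(j).$$

Monotonicity and subadditivity give $\min(j,n)\rho(j)\le2j\rho(n)$. Choose $J$ with $\sum_{j>J}jc_j\le1/2$. Then $\rho(n)\le C_J+\rho(n)/2$, so $\rho$ is bounded. By stationarity, $V=\sup_{t\le0}|\Delta_t|$ is finite almost surely.

If there is no disagreement at times $1,\ldots,t-1$, then (5) gives $|\lambda_t-\lambda'_t|\le b_tV$. Given $Z$ and the past up to time $0$, the probability of no further disagreement is therefore at least
$$\prod_{t\ge1}\big(1-\tanh(b_tV/4)\big)>0.$$
By Poincaré recurrence, a disagreement at time $0$ is almost surely followed by another. Hence $\mathbb P(Y_0\ne Y'_0)=0$. ∎

## 4 Covariates that support two solutions

**Theorem 4.** *Assume* (P) *with $1<\alpha<3/2$, and let $\varepsilon>0$. For every sufficiently large $\beta$ there is a process $Z$, a shift-equivariant function of an i.i.d. sequence, which has finite moments of all orders and satisfies*
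$$\mathbb P(Y_0^-=1)\le\varepsilon,\qquad\mathbb P(Y_0^+=1)\ge1-\varepsilon.$$

In particular $(Y^-,Z)$ and $(Y^+,Z)$ are both mixing in the sense of ergodic theory. Thus $Z$ satisfies the hypothesis that Fokianos and Truquet (2019) use for finite order.

The proof builds three kinds of covariate blocks at every scale. A *switch* turns a very weak field into a long run consisting mostly of ones or mostly of zeros. A *cell* has a mean response that is linear to high accuracy. An *amplifier* has a large and almost deterministic linear response. Cells give amplifiers at a larger scale. Amplifiers and switches give new cells and larger switches.

### 4.1 Notation and building blocks

A *word* of length $\ell$ is a random vector $z\in[-\infty,\infty)^\ell$, independent of $\xi$. Its *output* in a *field* $h\in\mathbb R^\ell$ is
$$Y_t(h)=\mathbf 1\Big\{z_t+h_t+\sum_{1\le x<t}a(t-x)Y_x(h)>\xi_t/\beta\Big\},\qquad1\le t\le\ell.$$
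The output is pathwise nondecreasing in $h$. We form larger words by placing independent words on disjoint intervals, with entries $-\infty$ elsewhere. A vector $y$ *creates* the field $\sum_{x<t}a(t-x)y_x$. To *compensate* $y$ on a later word is to subtract this field from its entries.

Put $\|y\|=\max_t|\sum_{x\le t}y_x|$. If the support of $y$ ends at time $t-g$, where $g\ge1$, summation by parts gives
$$\Big|\sum_xa(t-x)y_x\Big|\le2a(g)\|y\|.\tag{6}$$
Assumption (P) implies $|a^{(k)}(x)|\le C_kx^{-\alpha-k}$ for $x\ge2$.

Set $d=\alpha-1\in(0,1/2)$ and
$$s=\lceil3/d\rceil,\qquad q=2s+4,\qquad N=2q+4,\qquad A=2/(\tfrac12-d).$$
Choose an integer $m$ such that
$$d(\tfrac12-d)(Nm-s)\ge N+q+4,\tag{7}$$
and put $p=2Nm+6$. For a large even integer $R_0$, define
$$R_n=2^nR_0,\qquad L_0=1,\qquad L_{n+1}=R_n^NL_n,\qquad\delta_n=R_n^{-q}L_n^{-d},\qquad H_n=R_nL_n^{-d}.$$

Until Section 4.5, constants $c,C$ and the symbols $O,\asymp$ depend only on the function $a$. The symbol $o(1)$ refers to $R_0\to\infty$, uniformly in $n$ and $\beta$. We take $R_0$ large throughout. At level $n$ we write $R,L,\delta,H$ without the index.

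**Switches.** A switch of level $n$ is a word of length $L$ with finite entries, together with deterministic vectors $0\le y^-\le y^+\le1$ satisfying
$$\sum_x(y_x^+-y_x^-)\ge(1-R_0^{-1/2}+R^{-1/2})L.\tag{8}$$
We require that, with probability at least $1-R^{-p}$, it is *sound*, meaning that in the four constant fields $\pm\delta,\pm H$,
$$\|Y(\pm\delta)-y^\pm\|\le L/R^3,\qquad\|Y(\pm H)-y^\pm\|\le L/R^3.$$
By monotonicity, a sound switch has $\|Y(h)-y^+\|\le L/R^3$ for every field $h$ with values in $[\delta,H]$, and similarly for negative fields.

**Amplifiers.** An amplifier of level $n$, length $\ell$ and gain $\Gamma$ is a word of length $\ell$ with at most $\ell/R^2$ finite entries. It comes with deterministic nonnegative vectors $y^0,\gamma$ satisfying $\sum y^0_x\le\ell$ and $\sum\gamma_x=\Gamma$. For every constant field $h$ with $|h|\Gamma\le\ell R^{-s-1}$, we require
$$\mathbb P\big(\|Y(h)-y^0-h\gamma\|>\ell R^{-q}\big)\le R^{-p-1}.\tag{9}$$
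We say that *amplifiers exist at level $n$* if there is one for every integer $\ell\in[L,R^{s+2}L]$ and every $\Gamma\in[R\ell^\alpha,R^N\ell^\alpha]$.

**Cells.** Put $\Lambda=R^2L$, $S=R^sL$ and $\sigma=(\log R)^{-A}$. Given $b\in[L/4,L/2]$, $\bar y\in[0,L]$ and a probability $\nu$ on $\{1,\ldots,\Lambda\}$, write
$$W=b\sum_{j\ge1}a(jS)\asymp R^{-s\alpha}L^{-d},\qquad X_x=(Y_x-\bar y\,\mathbf 1_{x=1})/b.$$
We say that *cells exist at level $n$* if $b,\bar y,\nu$ can be chosen so that the following holds. For every vector $K$ with $|K-1|_\infty\le1/R$, there is a word of length $\Lambda$, with at most $2L$ finite entries, such that:

- **(C1)** If $|h|_\infty\le L^{-d}$, then $\mathbb P(|\sum_xX_x|>1+1/R)\le R^{-p}$.
- **(C2)** Suppose that $|\nu(h)|\le(1-\sigma)W$, and that $h/W$ is uniformly within $R^{-p}$ of a polynomial of degree at most $p$ whose oscillation on $\{1,\ldots,\Lambda\}$ is at most $1/R$. Then $|\mathbb E\langle K,X\rangle-\nu(h)/W|\le R^{1-p}$.

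### 4.2 From cells to amplifiers

**Lemma 2.** *If cells exist at level $n-m$, then amplifiers exist at level $n$.*

*Proof.* Here $R=R_n$, while $\Lambda,S,\sigma,b,\bar y,\nu,W$ refer to level $n-m$. Note that $R_{n-m}\asymp R$. With $T=\lfloor\ell/S\rfloor$, we have
$$cR^{Nm-s}\le T\le CR^{Nm+2},\qquad b\asymp R^{-s}S,\qquad b/W\asymp S^\alpha.$$

*Step 1: the linear model.* The weights $w_j=(b/W)a(jS)\asymp j^{-\alpha}$, $j\ge1$, sum to one. Let $u=\sum_{k\ge0}w^{*k}$ and $r_i=\sum_{j>i}w_j$, so that $(u*r)_i=1$ for all $i\ge0$.

By (P), $r$ is a moment sequence, hence log-convex. Kaluza (1928) proved that if $r$ is positive and log-convex with $r_0=1$, then all nonconstant coefficients of $1/\sum r_ix^i$ are nonpositive. These coefficients are $u_i-u_{i-1}$, so $u$ is nonincreasing.

Put $U_i=\sum_{j<i}u_j$. From $u*r=1$ we get $U_ir_i\le1$ and $i\le U_i\sum_{j<i}r_j$. Therefore
$$U_i\asymp i^d,\qquad u_i\le C(i+1)^{d-1}.$$

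For $0\le\theta\le T^{-d}\log R$, put $u^\theta=\sum_{k\ge0}\theta^ku^{*(k+1)}$ and $U_i^\theta=\sum_{j<i}u_j^\theta$. Choose $\theta$ so that
$$(b/W)\sum_{i=1}^TU_i^\theta=\Gamma.\tag{10}$$
This is possible by continuity. At $\theta=0$ the left side is $O(\ell^\alpha)$. At the other endpoint, with $k=\lceil\log R\rceil$,
$$\theta U^\theta_{\lceil T/2\rceil}\ge\big(\theta U_{\lfloor T/(2k)\rfloor}\big)^k\ge\big(c(\log R)^{1-d}\big)^k,$$
so the left side exceeds $R^N\ell^\alpha$.

Let $k_1=\lfloor T(\log R)^{-2/d}\rfloor$, so that $\theta U_{k_1}\le1/2$. Split the convolution in $U^\theta=U+\theta u*U^\theta$ at lag $k_1$. Monotonicity of $u$ gives
$$U_T^\theta\le U_T+\tfrac12U_T^\theta+U_{T-k_1}^\theta.$$
Hence $U_T^\theta\le6U_{T-k_1}^\theta\le6\Gamma W/(bk_1)$. For the fields $h$ allowed in (9), it follows that
$$U_T^\theta\le R^{N+1}T^d,\qquad|h|U_T^\theta/W=o(1).\tag{11}$$
Also $|h|/W=O(R^{-2})$, because $\Gamma\ge R\ell^\alpha$.

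*Step 2: the word.* Define
$$e_j(x')=(b/W)\sum_x\nu(x)a(jS+x-x')-w_j.$$
Then $|e_j|_\infty\le C(\Lambda/S)j^{-\alpha-1}$. Take cells for the vector $K=1-\theta+\sum_je_j$. Place $T$ of them at spacing $S$. Let $y^0$ put mass $\bar y$ at the first site of every cell, and on each cell compensate the masses of the earlier cells. Let $\gamma$ put mass $(b/W)U_i^\theta$ at the first site of cell $i$. The word has $O(\ell R^{-s})$ finite entries, and $\sum\gamma_x=\Gamma$ by (10).

Write $X^i$ for the normalized output of cell $i$, and $M_i=\sum_xX_x^i$. Both are zero for $i\le0$, and $\sum_x|X^i_x|\le C$. The field on cell $i$ is
$$h_i(x)=h+b\sum_{j\ge1}\sum_{x'}a(jS+x-x')X^{i-j}_{x'}.$$
It is $O(W)$, and its $k$th derivative is $O(WS^{-k})$ for $k\le p+1$. So it satisfies the hypothesis of (C1) and, by Taylor's formula, the polynomial hypothesis of (C2). Put
$$v_i=\nu(h_i)/W=h/W+(w*M)_i+\sum_j\langle e_j,X^{i-j}\rangle,\qquad\eta_i=\langle K,X^i\rangle-v_i.$$
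The choice of $K$ gives the exact equation
$$M_i-(w*M)_i-\theta M_i=h/W+g_i,\qquad g_i=\eta_i+\sum_j\langle e_j,X^{i-j}-X^i\rangle.$$
The last term of $g_i$ has bounded sums over all intervals, by telescoping and $\sum j|e_j|_\infty\le C$. Solving the equation gives
$$M=(h/W)U^\theta+\widetilde M,\qquad\widetilde M=u^\theta*g=u*g+\theta u*\widetilde M.\tag{12}$$

*Step 3: the cells stay in their linear range.* Consider the event on which both of the following hold.

- At most one cell $i_0$ has $|M_{i_0}|>1+1/R_{n-m}$.
- For every interval $I\subset[1,T]$, the sum over $I$ of the differences $\eta_i-\mathbb E(\eta_i\mid\text{earlier cells})$ is at most $\sqrt{|I|}\log R$ in absolute value.

By (C1) and Azuma's inequality, its complement has probability at most $CT^2R^{-2p}+2T^2e^{-c\log^2R}\le R^{-p-1}$. We work on this event.

Let $J=\lceil1/\sigma\rceil$. We prove by induction that $|v_i|\le1-\sigma$, except possibly when $i_0<i\le i_0+\sqrt J$. This is clear for $i=1$. Suppose it holds up to $i$. By (C2), for intervals $I\subset(-\infty,i]$,
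$$\Big|\sum_{l\in I}g_l\Big|\le\sqrt{|I|}\log R+C\sqrt J.\tag{13}$$
With (11), this gives
$$\max_{l\le i}\Big|\sum_{k\le l}\widetilde M_k\Big|\le R^{N+2}T^{1/2+d}.\tag{14}$$

We show that the average of $M$ over $(i-J,i]$ is $o(1)$, using (12). The term $(h/W)U^\theta$ is $o(1)$ by (11). In particular $\widetilde M$ is bounded.

Split $u*\widetilde M$ at lag $\lceil T^{1/2+d}\rceil$. Use boundedness for smaller lags, and (14) with summation by parts for larger lags. By (7),
$$\theta|(u*\widetilde M)_l|\le R^{N+3}T^{-d(1/2-d)}=o(1),\qquad l\le i.$$

Finally, put $G_l=\sum_{k\le l}g_k$ and $u_k=0$ for $k<0$. Since $\sum_k(u_k-u_{k-J})=0$, (13) gives
$$\Big|\sum_{l=i-J+1}^i(u*g)_l\Big|=\Big|\sum_{k\ge0}(u_k-u_{k-J})(G_{i-k}-G_i)\Big|\le C\log R\sum_{k\ge0}|u_k-u_{k-J}|\sqrt{k\vee J}.$$
As $u$ is nonincreasing, the last sum is at most
$$C\sqrt J\,U_J+\sum_{k\ge J}u_k(\sqrt{k+J}-\sqrt k)\le CJ^{1/2+d},$$
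where we used $d<1/2$. The contribution to the average is $O(J^{d-1/2}\log R)=o(1)$, by the choice of $A$.

Now suppose that $i+1\notin(i_0,i_0+\sqrt J]$. The numbers $1+1/R_{n-m}-M_{i+1-j}$ are nonnegative, with at most one bounded exception at a lag $j>\sqrt J$. Their sum over $j\le J$ is at least $J/2$. Their $w$-weighted sum is therefore at least
$$Jw_J/2-CJ^{-\alpha/2}\ge cJ^{-d}\ge2\sigma,$$
since $\alpha/2>d$. Thus $v_{i+1}\le1-2\sigma+O(1/R)\le1-\sigma$. The lower bound is symmetric, and the induction is complete.

So (14) holds with $i=T$. By (12) and (7),
$$\|Y(h)-y^0-h\gamma\|\le bR^{N+2}T^{1/2+d}+Cb\le\ell R^{-q}.\qquad∎$$

### 4.3 From amplifiers to cells

A uniform random offset makes a sharp threshold respond linearly to a constant field. The field on a cell is not constant, and the resulting errors must be cancelled up to order $p$.

**Lemma 3.** *If a switch and amplifiers exist at level $n$, then cells exist at level $n$.*

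*Proof.* Take $b=\frac12\sum(y_x^+-y_x^-)$ and $\bar y=\frac12\sum(y_x^++y_x^-)$, and fix $K$. Put $D=RL$ and $x_j=jD+1$ for $0\le j\le p$. For $t\in\mathbb R$ and $y\in\mathbb R^p$, let $\pi_{t,y}$ be the polynomial of degree at most $p$ equal to $t$ at $x_0$ and to $t+y_j$ at $x_j$.

Let $\mathcal C=\{k/(2p^2):1\le k\le p\}^p$. For $c\in\mathcal C$, put $c_0=1-\sum_{j\ge1}c_j\ge1/2$. Then
$$\sum_{j=0}^pc_j\pi_{t,y}(x_j)=t+c\cdot y.$$
Let $\bar c$ be the average of the vectors in $\mathcal C$, and let $\nu$ give mass $\bar c_j$ to $x_j$ for $0\le j\le p$.

*Step 1: approximate thresholds.* Fix $c\in\mathcal C$. Place a switch starting at $x_p$. For $j<p$, place at $x_j$ an amplifier of length $L$ and gain
$$\Gamma_j=c_j\Big/\sum_{l>j}c_l\,a((l-j)D)\asymp R^\alpha L^\alpha.$$
On each component, compensate the vectors $y^0$ of the earlier amplifiers. Call this word $B_c$.

Apply the field $W\pi_{t,y}$, with $|t|,|y|_\infty\le10$, and define recursively
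$$f_j=W\pi_{t,y}(x_j)+\sum_{l<j}a((j-l)D)\Gamma_lf_l.$$
Then $f_j=O(W)$. Multiplying by $c_j$ and summing gives $c_pf_p=W(t+c\cdot y)$.

With probability $1-O(R^{-p})$, the field on component $j$ is $f_j+O(W/R)$ for every $j$. This follows by induction on $j$, bounding the field on each amplifier between two constants. We may use (9), since $W\Gamma_j=O(LR^{\alpha-s\alpha})=o(LR^{-s-1})$. The kernel between two components is constant up to a factor $1+O(1/R)$. By (6), the error in (9) creates a field $O(W/R)$.

Let $G_c(t,y)=\mathbb E\langle K,X\rangle$ for $B_c$ in this field. We have $\delta\le W/R$, and the amplifiers produce $O(L/R^2)$ ones. Hence $|G_c|\le C$, and
$$|G_c(t,y)-\operatorname{sgn}(t+c\cdot y)|\le C/R\quad\text{if }|t+c\cdot y|\ge C/R.\tag{15}$$

*Step 2: randomization.* Let $\phi$ be a fixed smooth probability density supported in $[-1,1]^p$. Let $\rho=(\rho_c)$ be a probability density on $\mathcal C\times[-2,2]$, to be chosen. Draw $\zeta$ from $\phi$ and, independently, $(c,x)$ from $\rho$. Add $W\pi_{-x-c\cdot\zeta,\zeta}$ to the entries of $B_c$.

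After a change of variables, the mean of $\langle K,X\rangle$ in the field $W\pi_{t,y}$ is
$$\mathcal T\rho(t,y)=\sum_c\iint\rho_c(t+c\cdot y-r)\,\phi(\zeta-y)\,G_c(r-c\cdot\zeta,\zeta)\,dr\,d\zeta.$$
Replacing the last factor by $\operatorname{sgn}r$ gives
$$\mathcal T_0\rho(t,y)=\sum_c\int\rho_c(x)\operatorname{sgn}(t+c\cdot y-x)\,dx.$$
Both operators make sense for signed smooth $\rho$. Derivatives in $(t,y)$ fall only on $\rho$ and $\phi$. So (15) gives, on $|t|\le2$, $|y|_\infty\le1$,
$$\|(\mathcal T-\mathcal T_0)\rho\|_{C^k}\le C_kR^{-1}\|\rho\|_{C^k}.\tag{16}$$

*Step 3: an approximate inverse of $\mathcal T_0$.* The monomials $c^{\mathbf k}$ with $|\mathbf k|<p$ are linearly independent on $\mathcal C$. Choose numbers $\omega_{\mathbf k,c}$ such that
$$\sum_c\omega_{\mathbf k,c}\,c^{\mathbf l}/\mathbf l!=\mathbf 1_{\mathbf k=\mathbf l},\qquad|\mathbf k|,|\mathbf l|<p.$$
Let $\chi$ be smooth, equal to one near $\{|t|\le1-\sigma/2\}$ and supported in $\{|t|\le1-\sigma/4\}$, with $k$th derivative $O(\sigma^{-k})$.

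Given a smooth $e(t,y)$, let $e_{\mathbf k}(t)$ be its Taylor coefficients in $y$ at $0$. Write $\mathcal I$ for integration from $0$, and set
$$Q_c=\chi\sum_{|\mathbf k|<p}\omega_{\mathbf k,c}\,\mathcal I^{|\mathbf k|}e_{\mathbf k},\qquad(\mathcal Be)_c=Q_c'/2.$$
Then $\mathcal Be$ has total mass zero, and $\mathcal T_0\mathcal Be=\sum_cQ_c(t+c\cdot y)$. For $|t|\le1-\sigma/2$, this function has the same Taylor coefficients in $y$ as $e$, up to order $p-1$. On that range,
$$|\mathcal T_0\mathcal Be-e|\le C|y|_\infty^p\big(\|\mathcal Be\|_{C^p}+\|e\|_{C^p}\big).\tag{17}$$
Also $\|\mathcal Be\|_{C^k}\le C_k\sigma^{-k-1}\|e\|_{C^{k+p}}$.

*Step 4: correction.* Smooth the uniform density on $[-1,1]$ with an even kernel supported in $[-\sigma/4,\sigma/4]$. Divide by $|\mathcal C|$ to define each $\rho^0_c$. On the region $|t|\le1-\sigma/2$, $|y|_\infty\le1/R$, we have $\mathcal T_0\rho^0=t+\bar c\cdot y$. Define
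$$e^i=(\mathcal T_0-\mathcal T)\rho^{i-1},\qquad\rho^i=\mathcal Be^i,\qquad\rho=\rho^0+\cdots+\rho^p.$$

By (16), for fixed $i,k$, the $C^k$ norms of $e^i$ and $\rho^i$ are at most $R^{-i}$ times a power of $\log R$. The corrections have mass zero and are supported where $\rho^0_c=1/(2|\mathcal C|)$. Hence $\rho$ is a probability density. On the same region, (17) gives
$$\mathcal T\rho-(t+\bar c\cdot y)=\sum_{i=1}^p(\mathcal T_0\rho^i-e^i)-e^{p+1}=O(R^{-p}).$$

Since $K>0$, the mean of $\langle K,X\rangle$ is nondecreasing in the field. Bounding $h$ between $W(\pi_{t,y}\pm R^{-p})$ proves (C2).

If $|h|_\infty\le L^{-d}$, the field on the switch lies in $[-H,H]$. When the switch is sound, this implies $|\sum X_x|\le1+O(R^{-2})$, which proves (C1). ∎

### 4.4 From one switch to the next

Put $G_n=L_n+L_n/R_n$, which is an integer for $n\ge1$.

**Lemma 4.** *Let $n\ge m$, and suppose that a switch and amplifiers exist at level $n$. Let independent switches of level $n$, possibly with different laws, be placed inside $(R^{s+4}L,L_{n+1}]$. Suppose that their spacings belong to $\{G_n,G_n+1\}$ and that they leave at most $2G_n$ sites free at each end. Then a switch of level $n+1$ can be obtained by changing their entries by at most $H_n$ and filling the remaining sites.*

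*Proof.* Call the given switches the *main* switches, and put $\ell=R^{s+2}L$. Before them, place further switches whose spacings, read backwards, are $\lceil G_n(1+1/R)^j\rceil$, $j\ge1$. Stop when a spacing first exceeds $\ell$.

Then place an amplifier of length $\ell$, ending $\ell$ sites before the first switch, with gain $\Gamma=RL/\delta_{n+1}$. This gain is allowed, since
$$\Gamma/\ell^\alpha=2^qR^{1+q+Nd-(s+2)\alpha}\in[R,R^N].$$
The added part has length $O(R\ell)$, so it fits.

Number all the switches from left to right. Let $\Delta_i$ be the spacing between switches $i-1$ and $i$. Consecutive spacings have ratio $1+O(1/R)$. On switch $i$, compensate:

- the vector $y^0$ of the amplifier;
- the vector $(y^++y^-)/2$ of every switch $j\le i-2$;
- the vector $y^-$ of switch $i-1$ if $i$ is odd, and its vector $y^+$ if $i$ is even.

To each main switch add an independent constant offset $o_i$, uniform on $[-\kappa L^{-d},\kappa L^{-d}]$. The constant $\kappa$ is fixed in Step 1.

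All gaps have length at least $L/R$. So the changes to the entries are $O(R^dL^{-d})$. The same bound holds for the total field on each switch whenever the outside field $h$ satisfies $|h|\le H_{n+1}$. Both are therefore at most $H$.

We treat $h\in\{\delta_{n+1},H_{n+1}\}$. Negative fields are handled by exchanging signs and parities. Call a switch *up* if it is sound and its output satisfies $\|Y-y^+\|\le L/R^3$.

*Step 1: older switches outweigh three errors.* For $x\le1$, put
$$\psi(x)=\sum_{k\ge5}(k-x)^{-\alpha}-\frac{4^{-d}}{1-4^{-d}}\sum_{k=2}^4(k-x)^{-\alpha}.$$
The fraction exceeds one because $d<1/2$. We have $\int_0^1\psi=0$, and the ratio of the first sum to the second is decreasing in $x$. Hence $\int_{x_1}^{x_2}\psi\ge0$ whenever $x_1\le0\le x_2\le1$.

For a site $t$ of switch $i$, let $A_j$ be the sum of $a(t-x)$ over the sites $x$ of switch $j$. For each fixed $k\ge2$,
$$A_{i-k}=(1+o(1))\,\Delta_i^{-d}\int_{x_1}^{x_2}(k-x)^{-\alpha}dx,$$
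where $-1\le x_1\le0\le x_2\le1$ do not depend on $k$ and $x_2-x_1=L/\Delta_i$. Truncating the series in $\psi$, we find constants $k_0\ge5$ and $c>0$ such that
$$\sum_{j\le i-5}A_j\ge(1+c)(A_{i-2}+A_{i-3}+A_{i-4}),\qquad i>k_0.$$

By (6) and (8), after compensation an up switch $j\le i-2$ contributes $(\frac12+o(1))A_j$ to the field at $t$. Any switch $j\le i-2$ contributes at least $-(\frac12+o(1))A_j$. The $A_j$ increase with $j$. Thus there is a constant $\kappa>0$ such that, for $i>k_0$,
$$\text{the switches }j\le i-2\text{ contribute at least }4\kappa L\Delta_i^{-\alpha}\text{ if at most three of them are not up.}\tag{18}$$

*Step 2: error correction.* Work on the event that at most one switch, say $i_0$, is not sound, and that the error in (9) is at most $\ell R^{-q}$ for both fields $\pm\delta_{n+1}$. Its complement has probability $O(R^{2N-2p}+R^{-p-1})=O(R^{-p-1})$.

Since $\delta_{n+1}\Gamma=RL$ and $\ell R^{-q}\le L$, the amplifier contributes a positive field to every switch. On the first $k_0$ switches this field is at least $cRL\ell^{-\alpha}$, whereas earlier switches contribute $O(L\ell^{-\alpha})$. As $\delta=o(L\ell^{-\alpha})$, these switches are up whenever they are sound.

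We show by induction that every switch outside $\{i_0,i_0+1,i_0+2\}$ is up. Let $i>k_0$ be sound, and suppose that either

- switch $i-1$ is up, or
- $i$ is odd and switch $i-1$ is sound.

The output of a sound switch dominates its output in the field $-H$. So in both cases (6) shows that switch $i-1$ contributes at least $-CR^{\alpha-3}L\Delta_i^{-\alpha}$. By (18), the total field on switch $i$ is at least $\kappa L\Delta_i^{-\alpha}\ge\delta$, and the switch is up.

This covers all indices before $i_0$. One of $i_0+2$ and $i_0+3$ is odd and has a sound predecessor. That switch is up, and so are all later ones.

*Step 3: concentration.* On a main switch $i$, let $f_i$ be the deterministic compensated field that the earlier switches would create if their outputs were exactly their vectors $y^+$. Step 1 gives $\delta\le f_i+o\le H$ for $|o|\le2\kappa L^{-d}$.

Define the new vector $y^+$ on switch $i$ as its expected output in the field $f_i+o_i$, and as zero outside the main switches. Define the new $y^-$ in the same way. Monotonicity gives $y^-\le y^+$. The main switches cover a fraction $1-O(1/R)$ of the word, and their expected totals change by $O(L/R^3)$. Hence (8) holds at level $n+1$.

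Discard the switches $i_0,\ldots,i_0+R$. On every other main switch, the actual field differs from $f_i+o_i$ by
$$O\big(H_{n+1}+\ell^{-d}+R^{\alpha-3}L^{-d}+R^{-\alpha}L^{-d}\big)=O(L^{-d}/R).$$
The four terms come from $h$, the amplifier, the up switches and the possible errors.

Put $\eta=R^{-1/2}L^{-d}$. The number of ones in such a switch lies between the numbers $B_i^-$ and $B_i^+$ produced by the fields $f_i+o_i-\eta$ and $f_i+o_i+\eta$. The pairs $(B_i^-,B_i^+)$ are independent, with values in $[0,L]^2$.

Let $\Phi_i(o)$ be the expected number of ones in the field $f_i+o$. This function is nondecreasing, and its oscillation on $|o|\le2\kappa L^{-d}$ is $O(L/R^3)$. Averaging over the offset gives
$$\mathbb E(B_i^+-B_i^-)\le C\eta L^d\cdot L/R^3=CLR^{-7/2}.$$

By Hoeffding's inequality, outside an event of probability $O(R^{-p-1})$, all partial sums of the $B_i^\pm$ are within $R^{N/2+1}L$ of their means. The output of the whole word then satisfies
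$$\|Y(h)-y^+\|\le CL\big(R^{s+4}+R^{N/2+1}+R^{N-7/2}\big)\le L_{n+1}/R_{n+1}^3.$$

*Step 4: finite entries.* Take $\beta\ge1$, and replace every entry $-\infty$ by $-C-\log(L_{n+1}R^{p+1})$. With probability at least $1-R^{-p-1}$, this changes none of the four outputs. The total failure probability is $O(R^{-p-1})$, which is at most $R_{n+1}^{-p}$. ∎

### 4.5 Proof of Theorem 4

Fix $R_0$ large enough for Lemmas 2–4, with $R_0^{-1/2}\le\varepsilon$. From now on constants may depend on $R_0$.

*Starting the induction.* Consider the word $z_t=-\frac12\sum_{1\le j<t}a(j)$, $1\le t\le L_m$. If $\max_t|\xi_t|/\beta<\delta_m$, its output consists of ones in every field at least $\delta_m$, and of zeros in every field at most $-\delta_m$. For large $\beta$ it is a switch of level $m$, with $y^+=1$ and $y^-=0$.

For a cell of level $n<m$, take $b=\bar y=L/2$ and let $\nu$ be the point mass at $1$. Use the entries above for $2\le t\le L$, and $-\infty$ afterwards. Let $z_1$ be uniform on the interval with right endpoint $K_1W$ and length $2\bar KW$, where $\bar K$ is the average of $K_1,\ldots,K_L$.

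Condition (C1) is automatic. Without noise, in any field allowed in (C2), the first $L$ outputs all equal $\mathbf 1\{z_1+h_1>0\}$. They are ones with probability $(K_1+h_1/W)/(2\bar K)$, so $\mathbb E\langle K,X\rangle=h_1/W$ exactly. The effect of the noise tends to zero as $\beta\to\infty$, uniformly in $K$ and $h$. Hence (C2) holds for large $\beta$.

Only these finitely many levels constrain $\beta$. Lemmas 2, 3 and 4 now give amplifiers, cells and switches at every level $n\ge m$. Each construction changes the finite entries of its components by $O(1)$, and $\log L_{n+1}=O(n^2)$. All finite entries at level $n$ are therefore $O(n^2)$.

*The covariate process.* For $n\ge m$, take independent stationary renewal processes $\Pi_n$ on $\mathbb Z$, with spacings uniform on $\{G_n,G_n+1\}$. Each is a function of a finite irreducible aperiodic Markov chain. By coupling from the past, each is a shift-equivariant function of an i.i.d. sequence.

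Start a switch of level $m$ at every point of $\Pi_m$. Recursively, at every point of $\Pi_{n+1}$, use Lemma 4 to build a switch of level $n+1$. Its main switches are the existing switches of level $n$ that lie in the prescribed interval. All other components use fresh randomness attached to that point and level. Conditionally on the renewal processes, the switches of a given level are independent, so the lemma applies.

Let $z^{(n)}$ consist of the entries of the switches of level $n$, with zeros between them. With probability $1-O(1/R_n)$, site $0$ lies in a switch of level $n$ that serves as a main switch at level $n+1$. In that case $|z_0^{(n+1)}-z_0^{(n)}|\le H_n$.

Both $\sum1/R_n$ and $\sum H_n$ are finite. By the Borel–Cantelli lemma, $z^{(n)}$ converges almost surely to a process $z$, and
$$\mathbb P(|z_0|>Cn^2)\le C2^{-n}.$$
So $Z=\beta z$ has finite moments of all orders and is a shift-equivariant function of an i.i.d. sequence.

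*The two solutions.* Run each switch of level $n$ on its own in the field $\delta_n$. Call the result $Y^{(n)}$, with zeros between switches. By (8) and soundness, $\liminf_n\mathbb EY_0^{(n)}\ge1-\varepsilon$.

Let $Y^{[r]}$ be the recursion with covariates $Z$, started at time $-r$ from a past of ones. Fix $r$. With probability tending to one, $[-r,0]$ lies inside one switch of level $n$. Then $Y_0^{(n)}$ is bounded above by the recursion started at $-r$ from a past of ones, with covariates $\beta(z^{(n)}+\delta_n)$. These covariates converge to $Z$ and ties have probability zero, so this upper bound equals $Y_0^{[r]}$ with probability tending to one.

Hence $\mathbb EY_0^{[r]}\ge1-\varepsilon$. Letting $r\to\infty$ gives $\mathbb EY_0^+\ge1-\varepsilon$. The fields $-\delta_n$ and a past of zeros give $\mathbb EY_0^-\le\varepsilon$. ∎

## 5 Application to the power law model

*Proof of Theorem 1.* A unique solution is ergodic by Proposition 1. Under (P) the function $a$ is decreasing, so $v_n=|\beta|a(n)$. Theorem 2 gives part 1.

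Let $\alpha<3/2$. Property (U) holds for $\beta\le0$ by Theorem 3, and for $0<\beta<4/\sum a(j)$ by Dobrushin's condition. It fails for large $\beta$ by Theorem 4. It remains to show that failure at $\beta>0$ implies failure at every $\beta'>\beta$.

The logistic law has characteristic function $\prod_{k\ge1}(1+t^2/k^2)^{-1}$. For $0<c<1$, the ratio
$$\frac{1+c^2t^2/k^2}{1+t^2/k^2}=c^2+\frac{1-c^2}{1+t^2/k^2}$$
is a characteristic function. Taking $c=\beta/\beta'$, we can write $\xi_t/\beta=\xi'_t/\beta'+\eta_t$, where $\xi'$ is i.i.d. logistic and $\eta$ is an independent i.i.d. sequence.

The process $Z'_t=\beta'(Z_t/\beta-\eta_t)$ is stationary, ergodic and independent of $\xi'$. The recursions for $(\beta,Z,\xi)$ and $(\beta',Z',\xi')$ coincide, so they have the same $Y^-$ and $Y^+$. Proposition 1 completes the proof. ∎

Non-uniqueness also has a consequence at neighbouring parameter values.

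**Corollary 1.** *Take $\beta$ and $Z$ from Theorem 4, and add an intercept $c$ to $\lambda_t$. If $c>0$, every solution has $\mathbb P(Y_0=1)\ge1-\varepsilon$. If $c<0$, every solution has $\mathbb P(Y_0=1)\le\varepsilon$.*

*Proof.* Write $Y^\pm(c)$ for the extremal solutions with intercept $c$. Let $c<c'$, and choose $r$ with $\sum_{j>r}a_j\le c'-c$. Arbitrarily far in the past there are $r$ consecutive times with $\xi_t<Z_t+c$. At these times $Y^+(c)$ and $Y^-(c')$ both equal one. By induction, $Y_t^+(c)\le Y_t^-(c')$ at all later times, and hence at all times. Apply this with $c=0$ and with $c'=0$. ∎

Thus the stationary success probability, viewed as a function of the intercept, can jump across almost the whole unit interval.

**Remark.** The covariates in Theorem 4 are specially constructed and unbounded. We do not know whether bounded or strongly mixing covariates can have the same effect. We also make no claim about the value of $\beta_c$, the behaviour at $\beta=\beta_c$, or the model without covariates when $\alpha<3/2$ and $\beta\ge\beta_c$.

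## References

Berger, N., D. Conache, A. Johansson and A. Öberg (2023). Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891.

Berger, N., C. Hoffman and V. Sidoravicius (2018). Non-uniqueness for specifications in $\ell^{2+\epsilon}$. *Ergodic Theory Dynam. Systems* 38.

Bramson, M. and S. Kalikow (1993). Nonuniqueness in $g$-functions. *Israel J. Math.* 84.

Doukhan, P., M. H. Neumann and L. Truquet (2023). Stationarity and ergodic properties for some observation-driven models in random environments. *Ann. Appl. Probab.* 33.

Fernández, R. and G. Maillard (2005). Chains with complete connections: general theory, uniqueness, loss of memory and mixing properties. *J. Stat. Phys.* 118.

Fokianos, K. and L. Truquet (2019). On categorical time series models with covariates. *Stochastic Process. Appl.* 129.

Gács, P. (2001). Reliable cellular automata with self-organization. *J. Stat. Phys.* 103.

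Gallesco, C., S. Gallo and D. Y. Takahashi (2018). Dynamic uniqueness for stochastic chains with unbounded memory. *Stochastic Process. Appl.* 128.

Gray, R. M. and T. G. Stockham (1993). Dithered quantizers. *IEEE Trans. Inform. Theory* 39.

Hammond, A. and S. Sheffield (2013). Power law Pólya's urn and fractional Brownian motion. *Probab. Theory Related Fields* 157.

Hulse, P. (2006). An example of non-unique $g$-measures. *Ergodic Theory Dynam. Systems* 26.

Johansson, A. and A. Öberg (2003). Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Math. Res. Lett.* 10.

Johansson, A., A. Öberg and M. Pollicott (2012). Unique Bernoulli $g$-measures. *J. Eur. Math. Soc.* 14.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Math. Z.* 28.

Truquet, L. (2020). Coupling and perturbation techniques for categorical time series. *Bernoulli* 26.
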